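# On the probability content of the empirical zonoid regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take $n$ independent observations from an arbitrary distribution on $\mathbb{R}^d$. We compare the distribution of their empirical zonoid depths with the conditional distribution of the empirical zonoid depth of a new observation. The Lévy distance between the two exceeds $\varepsilon$ with probability at most $Ce^{-cn\varepsilon^2}$. The constants are universal, no moment is assumed, and the exponent has optimal order. The same bound holds for the halfspace and Mahalanobis depths and for Christoffel functions of any degree. We also obtain tolerance regions of confidence $1-\delta$ without sample splitting, provided that the depth threshold is lowered by at least a constant multiple of $\log(n/\delta)/n$.

*Keywords:* Dvoretzky–Kiefer–Wolfowitz inequality, Tolerance region, Zonoid depth

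*AMS subject classifications:* 62G15, 62G30, 60D05, 60E15

## 1. Introduction

A *depth function* orders the points of $\mathbb{R}^d$ from the centre of a data cloud outwards, and many of its applications read probabilities from that order. A control chart signals when a new point is less deep than all but a few of the observations [17]. The region spanned by the deepest observations serves as a tolerance region [16], and the quality index of [18] averages ranks of the same kind. In each case the sample is used twice, first to build the order and then to calibrate it. These procedures require the proportion of the sample in an empirical depth region to be close to the probability of that region.

With such applications in mind, Cascos and López-Díaz [4] proved that the *zonoid depth* [12] is strongly uniformly consistent. They assumed that the distribution $P$ has finite first moment and gives no mass to the supporting hyperplanes of its convex support. This route cannot lead to a guarantee that is uniform in $P$, because a mass $n^{-2}$ placed far away moves the deepest point at will and is hardly ever sampled. A uniform law over all convex sets is not available either, as the uniform distribution on a circle shows.

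We prove that, up to a small shift of level, the calibration is correct whether or not the depth is well estimated. Let $P_n$ be the empirical distribution of $n$ independent observations from $P$, and let $D_n^\alpha$ be the set of points whose empirical zonoid depth is at least $\alpha$. For every $d$, every $P$ and all $\varepsilon,\eta>0$, with probability at least $1-C\exp(-cn\varepsilon\min\{\varepsilon,\eta\})$,

$$P_n(D_n^{\alpha+\eta})-\varepsilon\;\le\; P(D_n^{\alpha})\;\le\; P_n(D_n^{\alpha-\eta})+\varepsilon\qquad\text{for all }\alpha\in\mathbb{R}. \tag{1}$$

The constants $c$ and $C$ are universal. For $\eta=\varepsilon$, this is the Dvoretzky–Kiefer–Wolfowitz inequality [8] in the Lévy metric, for an order learned from the same data. The result holds for a whole class of depths, over which both terms in the exponent are optimal. For the zonoid depth in the plane, a shift of order $n^{-1/2}$ is already necessary for an error of order $n^{-1/2}$ uniformly in $P$. A second theorem bounds small false alarm probabilities in relative terms.

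The theory of depth ranks and depth tolerance regions in [10, 16, 18, 21] is asymptotic and rests on the consistency of the depth. For the convex hull, which is the zonoid region of level $1/n$, a leave-one-out estimate of the probability content has mean squared error at most $(6d+7)/n$, see Theorem 2.4 [5]. Compression theory [3] gives dimension-free bounds for the hull. It uses that interior points can be deleted with no effect, which fails at higher levels. For arbitrary scores, neither full conformal prediction nor the jackknife+ has a guarantee conditional on the sample [1].

The closest results concern uniformly stable learning algorithms [2, 9, 19]. One observation changes the halfspace depth by at most $1/n$, so for that depth [19] yields (1) with an extra factor of order $1/\eta$ in the failure probability. For the zonoid and Mahalanobis depths those bounds are void, since one observation can change the depth by almost $1$. What remains true is that *deep* observations have little influence. We exploit this through two resampling schemes that exchange only deep points.

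Section 2 introduces the class of depths and two elementary tools. Section 3 contains the theorems and the examples showing their sharpness.

## 2. Preliminaries

Let $P$ be a probability on a measurable space $\mathcal X$, let $S=(X_1,\dots,X_n)$ have distribution $P^n$, and let $P_n$ be its empirical distribution. We write $Pf=\int f\,\mathrm dP$. The letters $c,C$ stand for positive universal constants that may change from line to line.

Given a family $\mathcal G$ of measurable functions $\mathcal X\to[0,\infty)$ that contains the constant $1$, define

$$D(x;P)=\inf\{Pg/g(x):\ g\in\mathcal G,\ g(x)>0\}. \tag{2}$$

Its reciprocal is the *sensitivity* of [14]. The following depths on $\mathbb{R}^d$ have this form.

- The zonoid depth is the largest $\alpha$ for which $\alpha(1,x)$ belongs to the lift zonoid of $P$, see Lemma 3.1 [4]. The support function of the lift zonoid, evaluated at the coefficients of an affine function $a$, is $Pa_+$ [13]. So the membership condition reads $\alpha a(x)\le Pa_+$ for all $a$, and $\mathcal G$ consists of the positive parts of affine functions.
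- The indicators of closed halfspaces, together with $1$, give the halfspace depth.
- The squares of affine functions give the Mahalanobis depth.
- The squares of the polynomials up to a given degree give the Christoffel function [15].

We only use (2) for empirical distributions, so no integrability is needed. For $s\in\mathcal X^n$, put

$$N_s(x)=\inf\Big\{\sum_{i=1}^n g(s_i)/g(x):\ g\in\mathcal G,\ g(x)>0\Big\}.$$

Then $0\le N_s\le n$ and $N_s(s_i)\ge1$, and the empirical depth is $D_n=N_S/n$. We assume that $N_s(x)$ is jointly measurable in $(s,x)$, as it is in the examples above. Let $D_n^\alpha=\{x:D_n(x)\ge\alpha\}$, and let $\Delta_n(\eta)$ be the smallest $\varepsilon\ge0$ for which (1) holds.

Two samples $s,s'$ are called *$\rho$-close* if $N_{s'}\ge(1-\rho)N_s$ and $N_s\ge(1-\rho)N_{s'}$ everywhere.

The first tool is a weighted form of an inequality of Daniels [6]. If $U_1,\dots,U_\ell$ are independent and uniform on $[0,1]$, and $a_i,b_i\ge0$, then

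$$\Pr\Big(\sum_i b_i\mathbf 1\{U_i\le a_i\rho\}\ge\rho\ \text{ for some }\rho>0\Big)\le\sum_i a_ib_i. \tag{3}$$

Indeed, $\sum_{a_i>0} a_ib_i\mathbf 1\{U_i\le a_i\rho\}/\min\{1,a_i\rho\}$ is a nonnegative martingale as $\rho$ decreases. It dominates the sum on the left of (3) divided by $\rho$, so Doob's inequality applies.

For the second tool, let $a_1,\dots,a_n\in[0,1]$ have sum $T>\ell$, and let $b_1,\dots,b_n\ge0$. Denote by $A$ and $B$ the averages of $a_{i_1}\cdots a_{i_\ell}$ and of $a_{i_1}\cdots a_{i_{\ell-1}}b_{i_\ell}$ over all $\ell$-tuples of distinct indices. Once $j$ indices are chosen, the remaining $a_i$ add up to at least $T-j$. Hence

$$A\ge\Big(\frac{T-\ell}{n-\ell}\Big)^{\ell},\qquad B\le A\,\frac{\sum_i b_i}{T-\ell}. \tag{4}$$

## 3. Main results

The relative influence of a point on the whole depth function is controlled by its own depth.

**Lemma 3.1.** *If $s'$ is obtained from $s$ by replacing $y_1,\dots,y_j$ with $y_1',\dots,y_j'$, then*

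$$\Big(1-\sum_i\frac1{N_s(y_i)}\Big)N_s\le N_{s'}\le\Big(1+\sum_i\frac1{N_s(y_i')}\Big)N_s,$$

*where the upper bound requires all $N_s(y_i')$ to be positive.*

*Proof.* Every $g\in\mathcal G$ satisfies $g(y)N_s(y)\le\sum_k g(s_k)$ for all $y$. Thus $\sum_k g(s_k')$ lies between the two stated multiples of $\sum_k g(s_k)$. Divide by $g(x)$ and take the infimum. □

The next two lemmas interpret an expectation as the mean number of fixed points of a random map. This device is taken from Nguyen-Cung and Nguyen [19], who use it on the discrete cube under uniform stability. Our first map redraws $\ell$ observations by rejection sampling with shared randomness, as in [11], and only accepts deep points.

**Lemma 3.2.** *Let $1\le\ell\le n$, $\mathcal S\subset\mathcal X^n$ and $\rho_0,z_0,\lambda>0$. For $i\le\ell$ and $s\in\mathcal S$, let $z_{i,s}\ge z_0$, $f_{i,s}:\mathcal X\to[0,1]$ and $e_{i,s}:\mathcal X\to[0,\infty)$ be given. Assume that all these objects are measurable and that*

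1. *$N_s(x)\ge z_{i,s}$ whenever $f_{i,s}(x)>0$;*
2. *if $s,s'\in\mathcal S$ are $\rho$-close with $0<\rho\le\rho_0$, then $z_{i,s'}\le2z_{i,s}$ and $f_{i,s'}\ge f_{i,s}-\rho z_{i,s}e_{i,s}$.*

*Put*

$$\theta_1(s)=3\sum_{i\le\ell}\frac{e_{i,s}(s_i)}{f_{i,s}(s_i)},\qquad\theta_2(s)=\frac2{\rho_0z_0}\sum_{i\le\ell}(1-Pf_{i,s}).$$

*Then, reading the integrand as zero when the product vanishes,*

$$\mathrm E\Big[\mathbf 1_{\mathcal S}(S)\,\big(1-\theta_1(S)-\theta_2(S)\big)_+\prod_{i\le\ell}\frac{f_{i,S}(X_i)}{Pf_{i,S}+\lambda}\Big]\le1. \tag{5}$$

*Proof.* For $i\le\ell$ and $j\ge1$, take pairs $(Y_{ij},V_{ij})$ with distribution $P\otimes\mathrm{Unif}(0,1)$, independent of each other and of $S$. For $t\in\{1,2,\dots\}^\ell$, let

$$s(t)=(Y_{1t_1},\dots,Y_{\ell t_\ell},X_{\ell+1},\dots,X_n).$$

Call $t$ a *fixed point* if $s(t)\in\mathcal S$ and, for each $i$, $t_i$ is the first $j$ with $V_{ij}\le f_{i,s(t)}(Y_{ij})$.

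The sample $s(t)$ has distribution $P^n$. Given $s(t)=s\in\mathcal S$, the probability that $t$ is a fixed point is

$$\pi_s(t)=\prod_i f_{i,s}(s_i)(1-Pf_{i,s})^{t_i-1}.$$

Given also that it is one, the variables $U_i=1-V_{it_i}/f_{i,s}(s_i)$ are independent and uniform. Put $a_i=z_{i,s}e_{i,s}(s_i)/f_{i,s}(s_i)$, and call the fixed point *firm* if

$$\sum_i z_{i,s}^{-1}\mathbf 1\{U_i\le a_i\rho\}<\rho/3\ \text{ for all }\rho>0,\qquad\text{and}\qquad\#\{i:t_i>1\}\le\rho_0z_0/2 .$$

By (3), the first condition fails with conditional probability at most $\theta_1(s)$. The weights $(1+\lambda)^{-\sum t_i}\pi_s(t)$ add up over $t$ to the product in (5). Once normalized, they make the $t_i$ independent and geometric, each exceeding $1$ with probability at most $1-Pf_{i,s}$. By Markov's inequality, the second condition discards at most a fraction $\theta_2(s)$ of the total weight. The left side of (5) is therefore at most $\mathrm E\sum_{t\text{ firm}}(1+\lambda)^{-\sum t_i}$. It suffices to show that there is at most one firm fixed point.

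Suppose that $t\ne t'$ are firm, with samples $s,s'$, and let $J=\{i:t_i\ne t_i'\}$. By symmetry we may assume that

$$\rho:=\sum_{i\in J}z_{i,s}^{-1}\ge\sum_{i\in J}z_{i,s'}^{-1}.$$

Firmness gives $\#J\le\rho_0z_0$, so $0<\rho\le\rho_0$. By assumption 1 and the lower bound in Lemma 3.1, applied in both directions, $s$ and $s'$ are $\rho$-close.

If $t_i<t_i'$, then $V_{it_i}>f_{i,s'}(s_i)$, and assumption 2 gives $U_i\le a_i\rho$. Since $t$ is firm, $\sum_{t_i<t_i'}z_{i,s}^{-1}<\rho/3$. In the same way, $\sum_{t_i>t_i'}z_{i,s'}^{-1}<\rho/3$. As $z_{i,s}^{-1}\le2z_{i,s'}^{-1}$, we obtain $\rho<\rho/3+2\rho/3$, a contradiction. □

Deviations in the opposite direction are handled by deleting deep points from a larger sample.

**Lemma 3.3.** *Let $\ell\ge1$ and $z>0$. Let $\mathcal S\subset\mathcal X^n$, $f_s:\mathcal X\to[0,1]$ and $e_s:\mathcal X\to[0,\infty)$ be measurable and invariant under permutations of $s$. Assume, for $s,s'\in\mathcal S$, that*

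1. *$N_s(x)\ge z$ whenever $f_s(x)>0$;*
2. *$f_{s'}\ge f_s-\rho ze_s$ whenever $\rho>0$ and $s,s'$ are $\rho$-close;*
3. *$\ell Pe_s\le Pf_s/2$.*

*Then*

$$\mathrm E\Big[\mathbf 1_{\mathcal S}(S)\Big(\frac{Pf_S}{P_nf_S+\ell/n}\Big)^{\ell}\Big]\le2 .$$

*Proof.* Take independent triples $(Y_j,V_j,W_j)$, $j\le n+\ell$, with distribution $P\otimes\mathrm{Unif}(0,1)^{\otimes2}$. For a set $J$ of $\ell$ indices, let $s(J)=(Y_j)_{j\notin J}$, and say that $J$ *accepts* $j$ if $V_j\le f_{s(J)}(Y_j)$. Call $J$ a fixed point if $s(J)\in\mathcal S$ and $J$ consists of the $\ell$ accepted indices with the smallest $W_j$.

Condition on $s(J)=s\in\mathcal S$ and on the number $K$ of accepted indices outside $J$. Then $J$ is a fixed point with probability $(Pf_s)^\ell/\binom{K+\ell}{\ell}$. Given that it is one, the $Y_j$ with $j\in J$ are independent with $P$-density $f_s/Pf_s$. The corresponding $U_j=1-V_j/f_s(Y_j)$ are uniform, and independent of each other and of the $Y_j$.

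Call the fixed point firm if

$$z^{-1}\#\{j\in J:\ U_j\le\rho ze_s(Y_j)/f_s(Y_j)\}<\rho\quad\text{for all }\rho>0.$$

By (3), this fails with conditional probability at most $\ell Pe_s/Pf_s\le1/2$. Moreover,

$$\binom{n+\ell}{\ell}\Big/\binom{K+\ell}{\ell}\ge\Big(\frac n{K+\ell}\Big)^\ell,$$

and $K$ has conditional mean $\sum_if_s(s_i)$ given $s$. By Jensen's inequality, the expectation in the statement is at most twice the mean number of firm fixed points.

Suppose that $J\ne J'$ are firm, with $\max_JW_j\le\max_{J'}W_j$, and put $\rho=\#(J\setminus J')/z$. By assumption 1 and the upper bound in Lemma 3.1, $s(J)$ and $s(J')$ are $\rho$-close. No $j\in J\setminus J'$ is accepted by $J'$, since otherwise it would belong to $J'$. By assumption 2, all these indices are counted in the firmness condition of $J$ at this value of $\rho$, so that condition fails. Hence there is at most one firm fixed point. □

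We now prove (1). The points redrawn in Lemma 3.2 will have prescribed ranks, so that each of them can only be exchanged for a point of comparable depth.

**Theorem 3.1.** *There are universal constants $c,C>0$ such that, for every depth of the form (2), every $P$, every $n$ and all $\varepsilon,\eta>0$,*

$$\Pr\big(\Delta_n(\eta)>\varepsilon\big)\le C\exp\big(-c\,n\varepsilon\min\{\varepsilon,\eta\}\big).$$

*In particular, $\mathrm E\Delta_n(\eta)\le C\big(n^{-1/2}+(n\eta)^{-1}\big)$.*

*Proof.* Put $h=n\eta/2$ and $\Lambda=\min\{n\varepsilon^2,h\varepsilon\}$. We may assume that $\varepsilon,\eta\le1$ and $\Lambda\ge1$. Let $w(y)=\sin(\pi y)$ on $[0,1]$ and $w=0$ elsewhere, and let $\Phi(y)=2\int_{-\infty}^yw^2$. For $z\le n$, define

$$\kappa_{z,s}=w^2\Big(\frac{N_s-z}h\Big),\qquad\varphi_{z,s}=\Phi\Big(\frac{N_s-z}h\Big)=\frac2h\int_z^n\kappa_{y,s}\,\mathrm dy .$$

We have $\mathbf 1\{N_s\ge z+h\}\le\varphi_{z,s}\le\mathbf 1\{N_s\ge z-h\}$. Taking $z=n\alpha+h$ for $\alpha\ge0$ gives

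$$\Delta_n(\eta)\le\sup_{h\le z\le n}|P_n\varphi_{z,S}-P\varphi_{z,S}| .$$

We will show that this supremum is at most $17\varepsilon$ outside an event of probability $Ce^{-c\Lambda}$. The theorem then follows by rescaling $\varepsilon$.

*Step 1: levels of prescribed rank.* Let $\lambda=\varepsilon h/(2n)$ and

$$H_s(z)=P\varphi_{z,s}+\varepsilon\,\frac{n-z}n=\frac2h\int_z^n(P\kappa_{y,s}+\lambda)\,\mathrm dy .$$

This function is strictly decreasing, with $H_s(n)=0$ and $H_s(h)\le2$. For $0\le p\le H_s(h)$, let $z_s(p)\in[h,n]$ be the solution of $H_s(z)=p$.

Let $s,s'$ be $\rho$-close with $\rho\le1/4$, and suppose that $z=z_s(p)$ and $z'=z_{s'}(p)$ are defined. Since $z+h\le2z$,

$$N_{s'}\ge\min\{N_s,z+h\}-2\rho z .$$

Hence $H_{s'}(z-2\rho z)\ge H_s(z)=p$, so $z'\ge(1-2\rho)z$. By symmetry, $z\ge(1-2\rho)z'$. Thus $z'\le2z$ and $|z'-z|\le4\rho z$.

Where $\kappa_{z,s}>0$ we have $N_s\le2z$, and therefore $|N_{s'}-N_s|\le3\rho z$. As $w$ is $\pi$-Lipschitz and $14\pi<44$,

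$$\kappa_{z',s'}\ge\kappa_{z,s}-\rho z\,\frac{44}h\sqrt{\kappa_{z,s}} . \tag{6}$$

*Step 2: one interval of ranks.* For an interval $I\subset[0,2]$ of length $m>0$, let $Z=\{z\in[h,n]:H_s(z)\in I\}$ and

$$\psi_{I,s}=\frac2h\int_Z\kappa_{z,s}\,\mathrm dz=\int_{I\cap[0,H_s(h)]}\frac{\kappa_{z_s(p),s}}{P\kappa_{z_s(p),s}+\lambda}\,\mathrm dp .$$

Then $0\le\psi_{I,s}\le1$. We claim that, for $u>0$ and $v=u/\sqrt{m+u}$,

$$\Pr(P_n\psi_{I,S}\ge m+u)\le4\exp\big(-c\min\{nv^2,hv\}\big). \tag{7}$$

Let $\mathcal B$ be the permutation invariant set of samples on which the event in (7) occurs. Put $\mu=m+u$ and

$$\ell=\big\lfloor\min\{nu/2,\ h\sqrt\mu/800\}\big\rfloor .$$

We may assume that $\mu\le1$ and $\ell\ge1$, since otherwise (7) is trivial.

For $(p_1,\dots,p_\ell)\in I^\ell$, apply Lemma 3.2 with $\mathcal S=\{s\in\mathcal B:\max_ip_i\le H_s(h)\}$, $\rho_0=1/4$, $z_0=h$ and

$$z_{i,s}=z_s(p_i),\qquad f_{i,s}=\kappa_{z_s(p_i),s},\qquad e_{i,s}=44\sqrt{f_{i,s}}/h .$$

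Its assumptions hold by Step 1 and (6), and $\theta_2\le8\ell/h$. For each $x$, the function $z\mapsto\kappa_{z,s}(x)$ vanishes outside an interval of length $h$. The Cauchy–Schwarz inequality therefore gives

$$\frac{44}h\cdot\frac2h\int_Z\sqrt{\kappa_{z,s}}\,\mathrm dz\le\frac{63}h\sqrt{\psi_{I,s}} .$$

Drop the positive part in (5), integrate over $I^\ell$, and use the exchangeability of the sample. This yields

$$\mathrm E\Big[\mathbf 1_{\mathcal B}(S)\Big(\big(1-\tfrac{8\ell}h\big)A-\tfrac{189\ell}hB\Big)\Big]\le m^\ell,$$

where $A,B$ are the averages in (4) for $a_i=\psi_{I,S}(X_i)$ and $b_i=\sqrt{a_i}$.

On $\mathcal B$ we have $T\ge n\mu\ge2\ell$ and $\sum_ib_i\le\sqrt{nT}$. So (4) gives $B\le2A/\sqrt\mu$ and $A\ge(m+u/2)^\ell$. By the choice of $\ell$, the integrand is at least $A/2$ on $\mathcal B$. Hence

$$\Pr(S\in\mathcal B)\le2\Big(\frac m{m+u/2}\Big)^\ell\le2e^{-\ell u/(2\mu)},$$

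which proves (7).

*Step 3: all intervals.* Choose $j_0$ with $2^{-j_0}\le\varepsilon<2^{1-j_0}$. For $0\le j\le j_0$, apply (7) to the $2^{j+1}$ dyadic subintervals of $[0,2]$ of length $2^{-j}$, with $u=\varepsilon2^{-j/4}$. Here $v\ge\varepsilon2^{j/4}/\sqrt3$, so the probability that any of these events occurs is at most

$$\sum_{j\ge0}2^{j+3}\exp(-c2^{j/4}\Lambda)\le Ce^{-c\Lambda}.$$

Suppose that none of them occurs. Any interval $I\subset[0,2]$ is covered by such dyadic intervals, at most two of each length, with total length at most $|I|+2\varepsilon$. Since $\psi_{I,S}$ is additive in $I$, we get $P_n\psi_{I,S}\le|I|+15\varepsilon$. The choices $I=[0,H_S(z)]$ and $I=[H_S(z),H_S(h)]$ give, for all $z\in[h,n]$,

$$(P_n-P)\varphi_{h,S}-16\varepsilon\le(P_n-P)\varphi_{z,S}\le16\varepsilon . \tag{8}$$

*Step 4: the lowest level.* Let $f_s=\varphi_{h,s}$. From $|\Phi''|\le2\pi$ we get $(\Phi')^2\le4\pi\Phi$, so $\sqrt\Phi$ is $\sqrt\pi$-Lipschitz. If $s,s'$ are $\rho$-close, then $N_{s'}\ge\min\{N_s,2h\}-2\rho h$, and hence $f_{s'}\ge f_s-8\rho\sqrt{f_s}$.

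For $m=2^{-j}>\varepsilon$ with $j\ge0$, let $\mathcal S_j$ be the set of samples on which $m/2<Pf_S\le m$ and $(P-P_n)f_S>\varepsilon$. Put

$$z=h,\qquad e_s=8\sqrt{f_s}/h,\qquad\ell=\big\lfloor\min\{n\varepsilon/2,\ h\sqrt m/23\}\big\rfloor .$$

If $\ell\ge1$, Lemma 3.3 applies to $\mathcal S_j$, because $Pe_s\le8\sqrt{Pf_s}/h$. It gives

$$\Pr(S\in\mathcal S_j)\le2e^{-\ell\varepsilon/(2m)}\le4\exp(-c2^{j/2}\Lambda),$$

and this bound is trivial if $\ell=0$. Summing over $j$, we find that $(P_n-P)\varphi_{h,S}\ge-\varepsilon$ outside an event of probability $Ce^{-c\Lambda}$. Together with (8), this completes the proof. □

Control charts operate at small false alarm probabilities, for which an additive error of order $n^{-1/2}$ is too coarse. Let $D_{(1)}\le\dots\le D_{(n)}$ be the ordered values of $D_n(X_i)$.

**Theorem 3.2.** *Let $n\ge2$, let $0\le k\le n/4$ be an integer, let $0<\delta<1$, and put $L=\log(n/\delta)$. If $\eta\ge720L/n$, then for every depth of the form (2) and every $P$, with probability at least $1-\delta$,*

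$$P\{x:\ D_n(x)<D_{(k+1)}-\eta\}\le\frac1n\Big[k\Big(1+\frac{720L}{n\eta}\Big)+\sqrt{8kL}+8L\Big].$$

*Proof.* Put $h=n\eta/3\ge240L$, and denote the expression in square brackets by $u_0$. Fix $z\ge h$ and $u\in[u_0,n)$, and let

$$f_s=\min\{1,(N_s-z)_+/h\},\qquad e_s=\tfrac3h\mathbf 1\{N_s<z+2h\},\qquad\rho_0=\tfrac h{3z}.$$

Let $s,s'$ be $\rho$-close with $\rho\le\rho_0$. Where $N_s\ge z+2h$ we have $N_{s'}\ge z+h$, and elsewhere $N_{s'}\ge N_s-3\rho z$. Thus $f_{s'}\ge f_s-\rho ze_s$.

Let $\mathcal B_{z,u}$ be the set of samples for which

$$\#\{i:N_s(s_i)<z+2h\}\le k\qquad\text{and}\qquad u<n(1-Pf_s)\le2u .$$

Put $\ell=\lfloor(n/u)\min\{(u-k)/4,\ h/60\}\rfloor\le n/4$, and suppose first that $\ell\ge1$. Apply Lemma 3.2 on $\mathcal B_{z,u}$ with $f_{i,s}=f_s$, $e_{i,s}=e_s$ and $z_{i,s}=z_0=z$. By exchangeability,

$$\mathrm E\Big[\mathbf 1_{\mathcal B_{z,u}}(S)\,(Pf_S+\lambda)^{-\ell}\Big(\big(1-\tfrac{12\ell u}{nh}\big)A-\tfrac{9\ell}hB\Big)\Big]\le1,$$

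where now $a_i=f_S(X_i)$ and $b_i=\mathbf 1\{N_S(X_i)<z+2h\}$.

On $\mathcal B_{z,u}$ we have $T\ge n-k$, so (4) gives $B\le2kA/n$ and $A\ge(1-k/(n-\ell))^\ell$. The last factor in the integrand is then at least $(1-30\ell u/(nh))A\ge A/2$. The choice of $\ell$ also ensures that $k/(n-\ell)\le(k+u)/(2n)$. Letting $\lambda\to0$, we obtain

$$\Pr(S\in\mathcal B_{z,u})\le2e^{-\ell(u-k)/(2n)}\le4\exp\Big(-\min\Big\{\frac{(u-k)^2}{8u},\frac{h(u-k)}{120u}\Big\}\Big)\le4e^{-L}.$$

The last inequality uses $u\ge u_0$ and $h\ge240L$. The display also holds when $\ell=0$.

Let $z$ run through the multiples of $h$ in $[h,n]$, of which there are at most $n/(240L)$. Let $u$ run through the numbers $2^ju_0<n$ with $j\ge0$, of which there are at most $2L$. With probability at least $1-\delta$, the sample lies in none of the corresponding sets $\mathcal B_{z,u}$.

Assume this, and put $\tau=nD_{(k+1)}$. If $\tau\le3h$, the set in the statement is empty. Otherwise some grid point $z$ lies in $(\tau-3h,\tau-2h]$, and at most $k$ observations satisfy $N_S(X_i)<z+2h$. For this $z$ we conclude that $P\{N_S<\tau-3h\}\le1-Pf_S\le u_0/n$. □

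For $\eta=720\sqrt{L(k+L)}/n$, the bound is at most $(k+4\sqrt{kL}+8L)/n$. This has the same form as the bound for the univariate tolerance limits of Wilks [20], with $\log(n/\delta)$ in place of $\log(1/\delta)$. The constants have not been optimized.

**Remark 3.1.** Besides measurability, the proofs only use Lemma 3.1, the invariance of $N_s$ under permutations, and the bounds $0\le N_s\le n$. These properties persist if a penalty $\Omega(g)\ge0$ with $\Omega(1)=0$ is added to $\sum_ig(s_i)$. Both theorems thus also cover the ridge-regularized Mahalanobis depth in a separable Hilbert space.

The first two examples show that the exponent in Theorem 3.1 has optimal order over the class (2), for $n^{-1/2}\le\varepsilon\le1/54$ and $\eta\le1/4$.

**Example 3.1.** Consider the zonoid depth on $\mathbb{R}$, with $P(\{0\})=1/4$ and $P(\{1\})=3/4$. The empirical depths of $0$ and $1$ are their sample frequencies. If $\eta\le1/4$ and $P_n(\{0\})<1/4-\varepsilon$, then (1) fails at $\alpha=1/2$. For $\varepsilon\le1/8$, the usual lower bound for binomial tails gives $\Pr(\Delta_n(\eta)>\varepsilon)\ge ce^{-Cn\varepsilon^2}$.

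**Example 3.2.** Let $n^{-1/2}\le\varepsilon\le1/54$ and $\eta\le\varepsilon$. As in the lower bound for stable algorithms in [7], we use a single extreme coordinate. Let $F$ be the $\mathrm{Bin}(n,1/2)$ distribution function, and put

$$b=\lfloor n/2-2\varepsilon n\rfloor,\qquad b'=b-\lceil n\eta\rceil,\qquad M=\lfloor1/(2F(b))\rfloor .$$

Take $P$ uniform on $\{0,1\}^M$, and let $\mathcal G$ consist of $1$ and the coordinate functions. With probability at least $F(b')/(8F(b))$, the sample sum of some coordinate $j$ is at most $b'$ while all the other sums exceed $b$. In that case, for $\alpha=(b+1)/n-\eta$, both $D_n^\alpha$ and $D_n^{\alpha+\eta}$ equal $\{x:x_j=0\}$. Hence $\Delta_n(\eta)\ge2\varepsilon$.

For $n/2-6\varepsilon n\le i\le n/2$, the ratio of the binomial probabilities at $i-1$ and $i$ is at least $1-26\varepsilon$. Summing a geometric series gives $F(i-1)\ge(1-27\varepsilon)F(i)$ for $b'<i\le b$. Therefore $\Pr(\Delta_n(\eta)>\varepsilon)\ge ce^{-54n\varepsilon\eta}$.

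Whether the term $n\varepsilon\eta$ is optimal for the zonoid depth itself is left open. The shift, however, cannot be omitted for that depth.

**Example 3.3.** If $P$ is uniform on a circle, then almost surely every observation has empirical zonoid depth $1/n$ and a new one has depth $0$. So $\Delta_n(\eta)=1$ for $\eta<1/n$.

Now let $P$ be uniform on the vertices of a regular $K$-gon, and let $\eta_n=o(n^{-1/2})$. The empirical zonoid depth of a vertex $v$ is $P_n(\{v\})$. With probability tending to one, none of these values lies in $[1/K,1/K+\eta_n)$, and then

$$\Delta_n(\eta_n)\ge\sum_v\big(P_n(\{v\})-1/K\big)_+ .$$

The central limit theorem gives $\liminf_n\sqrt n\,\mathrm E\Delta_n(\eta_n)\ge\sqrt{(K-1)/(2\pi)}$, where $K$ is arbitrary. Combining this with Theorem 3.1, for the zonoid depth in any dimension $d\ge2$ we have $\sup_P\mathrm E\Delta_n(\eta_n)=O(n^{-1/2})$ if and only if $\liminf_n\sqrt n\,\eta_n>0$.

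We close with the statement announced in the abstract and two versions that compare both probabilities at the same level.

**Corollary 3.1.** *The following hold for the zonoid depth, or any other depth of the form (2), in every dimension and for every $P$.*

1. *The Lévy distance $\mathcal L_n$ between the distributions of $D_n$ under $P_n$ and under $P$ satisfies $\Pr(\mathcal L_n>\varepsilon)\le Ce^{-cn\varepsilon^2}$.*
2. $\mathrm E\int_0^1|P_n(D_n^\alpha)-P(D_n^\alpha)|\,\mathrm d\alpha\le Cn^{-1/2}$.
3. *Let $\omega_n(\eta)$ be the largest proportion of the values $D_n(X_i)$ in an interval of length $\eta$. With probability at least $1-C\exp(-cn\varepsilon\min\{\varepsilon,\eta\})$,*
$$\sup_\alpha|P_n(D_n^\alpha)-P(D_n^\alpha)|\le\varepsilon+\omega_n(\eta).$$

*Proof.* Statement 1 is Theorem 3.1 with $\eta=\varepsilon$. Integrating (1) shows that the integral in statement 2 is at most $3\mathcal L_n$. Statement 3 is immediate from (1). □

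## References

[1] Bian, M., Barber, R.F., 2023. Training-conditional coverage for distribution-free predictive inference. Electron. J. Stat. 17, 2044–2066.

[2] Bousquet, O., Elisseeff, A., 2002. Stability and generalization. J. Mach. Learn. Res. 2, 499–526.

[3] Campi, M.C., Garatti, S., 2023. Compression, generalization and learning. J. Mach. Learn. Res. 24(339), 1–74.

[4] Cascos, I., López-Díaz, M., 2016. On the uniform consistency of the zonoid depth. J. Multivariate Anal. 143, 394–397.

[5] Chatterjee, S., Diaconis, P., Holmes, S., 2026. Estimating the size of a set using cascading exclusion. arXiv:2508.05901.

[6] Daniels, H.E., 1945. The statistical theory of the strength of bundles of threads. I. Proc. Roy. Soc. London Ser. A 183, 405–435.

[7] Dewasurendra, P., 2026. The sharp tail of uniform stability. arXiv:2608.24098.

[8] Dvoretzky, A., Kiefer, J., Wolfowitz, J., 1956. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. Ann. Math. Statist. 27, 642–669.

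[9] Feldman, V., Vondrák, J., 2019. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. Proc. Mach. Learn. Res. 99, 1270–1279.

[10] Gnettner, F., Kirch, C., Nieto-Reyes, A., 2024. Symmetrisation of a class of two-sample tests by mutually considering depth ranks including functional spaces. Electron. J. Stat. 18, 3021–3106.

[11] Kleinberg, J., Tardos, É., 2002. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM 49, 616–639.

[12] Koshevoy, G., Mosler, K., 1997. Zonoid trimming for multivariate distributions. Ann. Statist. 25, 1998–2017.

[13] Koshevoy, G., Mosler, K., 1998. Lift zonoids, random convex hulls and the variability of random vectors. Bernoulli 4, 377–399.

[14] Langberg, M., Schulman, L.J., 2010. Universal ε-approximators for integrals. In *Proceedings of the 21st ACM–SIAM Symposium on Discrete Algorithms*, pp. 598–607.

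[15] Lasserre, J.B., Pauwels, E., 2019. The empirical Christoffel function with applications in data analysis. Adv. Comput. Math. 45, 1439–1468.

[16] Li, J., Liu, R., 2008. Multivariate spacings based on data depth: I. Construction of nonparametric multivariate tolerance regions. Ann. Statist. 36, 1299–1323.

[17] Liu, R., 1995. Control charts for multivariate processes. J. Amer. Statist. Assoc. 90, 1380–1387.

[18] Liu, R., Singh, K., 1993. A quality index based on data depth and multivariate rank tests. J. Amer. Statist. Assoc. 88, 252–260.

[19] Nguyen-Cung, T., Nguyen, B.T., 2026. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

[20] Wilks, S.S., 1941. Determination of sample sizes for setting tolerance limits. Ann. Math. Statist. 12, 91–96.

[21] Zuo, Y., He, X., 2006. On the limiting distributions of multivariate depth-based rank sum statistics and related tests. Ann. Statist. 34, 2879–2896.
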